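\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\expc}{expc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\T}{\mathbb{T}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Graininess Limits for Multivariable Adaptive Control:\\
A Pole--Rank Law and an Arithmetic Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampled high-gain adaptive controllers come with an upper bound on the
graininess of their time scale. We ask when the plant forces such a bound,
whatever the controller. Plants are linear, time-invariant, noise-free,
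stabilizable and detectable, with $m$ inputs under zero-order hold. For time
scales not known in advance, we determine the largest graininess that a
deterministic causal controller can always tolerate, up to a factor that is
polynomial in $m$ and independent of the order of the plant. It is the
smaller of two times. One is the reciprocal of the highest unstable
frequency. The other is the largest $\tau$ for which, in every unstable
quotient of the plant, the sum of $1-e^{-\tau\re\lambda}$ over the poles is at
most the rank of the input matrix. A single adaptive output feedback attains
this limit, up to the same factor, without knowing the plant. We then consider
closed shift-invariant families of sampling schedules with finitely many gap
lengths and zero entropy. Here the size of the graininess plays no part: one
controller stabilizes every plant if and only if no schedule lies in finitely
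many arithmetic progressions.
\end{abstract}

\section{Introduction}

A high-gain adaptive controller regulates an unknown minimum phase plant by
raising its gain. Under sample-and-hold it must also raise its sampling rate
\cite{Owens,IlchmannTownley}, and rate adaptation has since been used for
other controllers too \cite{IKL}. Gravagne, Davis and DaCunha \cite{GDD}
placed the high-gain controller on a time scale and gave a graininess bound
for multivariable plants. Their discussion raises two questions that reach
beyond proportional feedback. For how long may unpredictable network traffic
block a control loop? And how should the graininess be varied so that no
oscillation can hide between the samples?

This paper addresses both questions for arbitrary deterministic causal
controllers and noise-free linear plants, with no minimum phase or relative
degree assumption. There are three results.

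First, we find the largest tolerable graininess of a stabilizable plant with
$m$ inputs, within a factor $O(m^6)$ that depends on nothing else
(Theorem~\ref{thm:law}). The answer resembles a utilization test in real-time
scheduling. At graininess $\tau$, an unstable pole $\lambda$ occupies the
fraction $1-e^{-\tau\re\lambda}$ of an input channel, and no group of modes
may occupy more channels than reach it. The only other restriction is a
Nyquist condition. The poles and the number of inputs alone do not determine
the answer.

Second, one adaptive output feedback works for every stabilizable and
detectable plant with given numbers of inputs and outputs, on every time
scale whose graininess is below our lower estimate for that plant
(Theorem~\ref{thm:adaptive}). The state decays exponentially, also between
the samples.

Third, we treat closed shift-invariant families of schedules with finitely
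many gap lengths and zero entropy. Such a family admits a universal
stabilizer exactly when none of its members lies in finitely many arithmetic
progressions (Theorem~\ref{thm:schedule}). In particular, two arbitrarily long
gaps, used in a suitable order, serve for all plants at once.

\section{Background}

Two assumptions are in force throughout.

\begin{description}
\item[(A1)] The plant is
\begin{equation}
\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=x_0, \label{plant}
\end{equation}
with real matrices, $m\ge1$ inputs, $q\ge1$ outputs and any finite order.
The pair $(A,B)$ is stabilizable and $(C,A)$ is detectable.

\item[(A2)] The controller measures and acts only at the points of a time
scale $\T$, that is, a closed unbounded subset of $[0,\infty)$ containing $0$.
The input is held across the gaps of $\T$. The controller is deterministic
and \emph{causal}: at $t\in\T$ it uses only $\T\cap[0,t]$ and the
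measurements taken there. In particular it is not told the graininess
$\mu(t)$, which is the length of the gap that starts at $t$.
\end{description}

Much is known when the sampling times are given in advance. A uniform period
preserves controllability and observability apart from resonances \cite{KHN}.
Nonuniform patterns avoid resonance when the order or the frequencies of the
plant are bounded \cite{Kreisselmeier,Wang}. The time scale feedback of
\cite{Jackson} also uses a window of the future of $\T$.

For unknown sampling times there are many matrix inequality tests that
certify a given interval for a given plant; see \cite{Fridman,Briat} and the
survey \cite{Hetel}. Failure of such a test does not rule out other
controllers. The delay margin bounds of \cite{MiddletonMiller,Qi} concern
linear time-invariant controllers. Closer in spirit are the mean square limits
for lossy channels \cite{Sinopoli,Elia}, which involve the unstable poles but
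permit arbitrarily long runs of losses. We know of no published two-sided
estimate of the tolerable graininess of a multivariable plant over all
controllers.

\section{A Time Scale Model}

Put $\fl t=\max(\T\cap[0,t])$. An input is \emph{held} if it is measurable,
locally bounded, and satisfies $u(t)=u(\fl t)$. On $\T$, equation
\eqref{plant} then becomes the model of \cite{GDD},
\[
x^\Delta=\expc(\mu A)(Ax+Bu),\qquad \expc(X)=\sum_{k\ge1}X^{k-1}/k!.
\]
We keep the state defined for all real $t$. We write $\int f\,\Delta t$ for
$\int f(\fl t)\,dt$, which is the delta integral when the limits lie in $\T$.

A \emph{class} is a set $\mathcal C$ of time scales with a common graininess
bound $\bar\mu$, which contains the tail $(\T-s)\cap[0,\infty)$ whenever
$s\in\T\in\mathcal C$. The class of all time scales with $\mu\le\bar\mu$ is
denoted by $\mathcal T(\bar\mu)$. It includes mixed continuous and discrete
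time scales.

\begin{definition}
The pair $(A,B)$ is \emph{stabilizable on} $\mathcal C$ if for each $x_0$ there
is a rule assigning a held input to each $\T\in\mathcal C$, such that $u(t)$
for $t\in\T$ depends only on $\T\cap[0,t]$, and $x(t)\to0$. It is
\emph{uniformly stabilizable} if the rule can be chosen so that
$|x(t)|+|u(t)|\le Me^{-\alpha t}$, with $M,\alpha>0$ independent of $\T$. The
\emph{critical graininess} is
\[
\mu^*=\sup\{\bar\mu:(A,B)\text{ is stabilizable on }\mathcal T(\bar\mu)\}.
\]
\end{definition}

Every stabilizing controller allowed by (A2) produces such a rule, even if it
is nonlinear and has unlimited memory. In the uniform case, superposition over
a basis gives a linear rule $u(t)=U(t)x_0$, $x(t)=X(t)x_0$, where $U$ and $X$
depend causally on $\T$.

The definition also makes sense for complex pairs, states and inputs. For a
real pair the two versions agree, as one sees by taking real and imaginary
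parts. We may therefore work over $\mathbb C$.

An $A$-invariant subspace $V\ne\mathbb C^n$ defines a quotient pair
$(A_V,B_V)$ on $\mathbb C^n/V$, and stabilizability on a class passes to it.
We call the quotient \emph{unstable} if all its eigenvalues have nonnegative
real part. Counting eigenvalues with multiplicity, consider the condition
\begin{equation}
\sum_{\lambda\in\spec A_V}\bigl(1-e^{-\tau\re\lambda}\bigr)\le\rank B_V
\qquad\text{for every unstable quotient.} \label{util}
\end{equation}
Define
\[
\tau^*=\sup\{\tau>0:\eqref{util}\text{ holds}\},\qquad
\omega=\max\{|\im\lambda|:\lambda\in\spec A,\ \re\lambda\ge0\},
\]
with $\max\emptyset=0$ and $1/0=\infty$. Unstable quotients are controllable
by (A1), so $\rank B_V\ge1$ and $\tau^*>0$.

Let $E_+$ and $E_-$ be the spectral subspaces of $A$ for $\re\lambda\ge0$ and
$\re\lambda<0$.

\begin{definition}
The pair $(C,A)$ is \emph{uniformly detectable on} $\mathcal C$ if there are
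$T_0,c>0$ such that
\begin{equation}
\int_0^{T_0}|Ce^{At}\xi|^2\,\Delta t\ge c|\xi|^2,
\qquad \xi\in E_+,\ \T\in\mathcal C. \label{detect}
\end{equation}
\end{definition}

\section{Stability Preliminaries}

In the first four lemmas, $(A,B)$ is an \emph{unstable pair}: a controllable
complex pair whose eigenvalues $\lambda_1,\dots,\lambda_n$ have real parts
$a_1\ge\dots\ge a_n\ge0$. We write
\[
r=\rank B,\qquad h=\sum_{i>r}a_i .
\]
Let $\Pi$ be the quotient map onto $W=\mathbb C^n/\ran B$. Using a Schur form,
fix an invariant subspace $S$ of dimension $n-r$ with eigenvalues
$\lambda_{r+1},\dots,\lambda_n$.

We begin by showing that an arbitrary stabilizing controller yields a
quadratic Lyapunov inequality on average. The iteration in the proof is
modeled on the modified Riccati iteration of \cite{Sinopoli}.

\begin{lemma}\label{lem:average}
Let an unstable pair with $n>r$ be stabilizable on $\mathcal T(\bar\mu)$, and
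let $\nu$ be a probability measure with compact support in $(0,\bar\mu]$. Then
there are an inner product on $W$ and a linear map $H:W\to\mathbb C^n$ with
$\Pi H=I$ such that
\begin{equation}
\int|\Pi e^{At}H\xi|^2\,d\nu(t)\le|\xi|^2,\qquad\xi\in W. \label{average}
\end{equation}
\end{lemma}

\begin{proof}
For a positive semidefinite Hermitian form $Q$ on $W$, put
\[
(\mathcal RQ)(\xi)=\min_{\Pi w=\xi}\int Q(\Pi e^{At}w)\,d\nu(t).
\]
This is again such a form, and a minimizer can be chosen linear in $\xi$. The
map $\mathcal R$ is monotone and homogeneous. Fix a positive definite $Q_0$
and set $Q_{k+1}=Q_0+\mathcal RQ_k$. This sequence is nondecreasing.

Suppose it is unbounded. We have
$Q_k(\Pi w)\le Q_0(\Pi w)+\int Q_k(\Pi e^{At}w)\,d\nu$. Hence a limit point
$Q\neq0$ of $Q_k/\|Q_k\|$ satisfies
\begin{equation}
Q(\Pi w)\le\int Q(\Pi e^{At}w)\,d\nu(t),\qquad w\in\mathbb C^n.
\label{chetaev}
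\end{equation}
By controllability $\Pi A$ is onto, so we can choose $x_0$ with
$Q(\Pi Ax_0)>0$. At a sample $s$, let $w=Ax(s)+Bu(s)$. Then
$\Pi Ax(s)=\Pi w$, and after a gap of length $t$ we have
$\Pi Ax(s+t)=\Pi e^{At}w$. By causality, $w$ does not depend on $t$. So
\eqref{chetaev} gives a gap in the support of $\nu$ across which $Q(\Pi Ax)$
does not decrease. Repeating this choice builds a time scale in
$\mathcal T(\bar\mu)$ on which $x\not\to0$, a contradiction.

Thus $Q_k$ converges to a positive definite $Q$, and
$Q\le(1+\varepsilon_k)Q_k$ with $\varepsilon_k\to0$. It follows that
$\mathcal RQ\le(1+\varepsilon_k)Q_{k+1}$, so $\mathcal RQ\le Q$. Take $Q$ as
the squared norm and $H$ as the minimizer.
\end{proof}

We apply this lemma with two different measures. The first spreads the gaps
over an interval and is effective against many slow poles.

\begin{lemma}\label{lem:slow}
If an unstable pair is stabilizable on $\mathcal T(\bar\mu)$, then
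\[
h\bar\mu\le4800r^2+19ra_r\bar\mu .
\]
\end{lemma}

\begin{proof}
We may assume $n>r$ and rescale time so that $\bar\mu=2$. Put $a=a_r$ and
\[
\kappa=800r+6a,\qquad P(t)=\min\{1,(2-t)^\kappa\},\quad 0\le t\le2 .
\]
Apply Lemma~\ref{lem:average} to the density $p=-P'$ on $[1,2]$. On $S$ define
\[
\|w\|^2=\int_0^2P(t)\,|\Pi e^{At}w|^2\,dt .
\]
By analyticity, the kernel $S_0$ of this seminorm is an invariant subspace of
$\ran B$, so $\dim S_0\le r$. If $S_0=S$, then $h\le ra$ and we are done.
Otherwise let $\hat A$ be the operator induced on the Hilbert space $S/S_0$,
and put $R=\hat A+\hat A^*$. Integration by parts gives
\begin{equation}
\langle Rw,w\rangle=\int_1^2p(t)\,|\Pi e^{At}w|^2\,dt-|\Pi w|^2 .
\label{Rform}
\end{equation}
By \eqref{average} this is nonpositive on $S\cap\ran H$, which has codimension
at most $r$ in $S$. So $R$ has at most $r$ positive eigenvalues. Let $\beta$ be
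its largest eigenvalue. Since $\tr R\ge0$,
\begin{equation}
2h-2ra\le\tr R\le r\beta,\qquad \tr|R|\le2r\beta . \label{traces}
\end{equation}

It remains to bound $\beta$. For $0<s\le\frac12$ and $1\le t\le2$,
\[
p(t)\le\frac\kappa s\bigl(P(t)+2^{1-\kappa}P(t-s)\bigr).
\]
The first term suffices when $2-t\ge s$. Otherwise $2-t\le(2-t+s)/2$ and the
second term suffices. Inserting this in \eqref{Rform} gives
\begin{equation}
\beta\le\frac\kappa s\bigl(1+2^{1-\kappa}\|e^{\hat As}\|^2\bigr).
\label{beta}
\end{equation}
Suppose $\beta\ge6\kappa$ and take $s=3\kappa/\beta$. Then \eqref{beta} says
$2^\kappa\le\|e^{\hat As}\|^2$, while $s\tr|R|\le6r\kappa$ by \eqref{traces}.
Lemma~\ref{lem:growth} of the Appendix now gives
\[
\kappa\log2\le a+\sqrt{192r\kappa}\le\bigl(\tfrac16+\sqrt{0.24}\bigr)\kappa
<0.66\,\kappa ,
\]
which is false. So $\beta<6\kappa$, and $h\le ra+3r\kappa=2400r^2+19ra$.
\end{proof}

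The second measure makes long gaps rare. It shows that $r$ fast poles leave
only an exponentially small capacity for all the others.

\begin{lemma}\label{lem:fast}
Let an unstable pair be stabilizable on $\mathcal T(\bar\mu)$, and put
$\varepsilon=e^{-a_r\bar\mu/(2r+2)}$. If $r\varepsilon\le\frac14$, then
$h\bar\mu\le52r^4\varepsilon$.
\end{lemma}

\begin{proof}
Assume $n>r$, and put $\delta=\bar\mu/(r+1)$ and $F=e^{A\delta}$. Apply
Lemma~\ref{lem:average} with mass $p_1=1-r\varepsilon^2$ at $\delta$ and mass
$p_k=\varepsilon^2$ at $k\delta$ for $2\le k\le r+1$. Write $Z_k=\Pi F^kH$ and
$Z=Z_1$. Then
\begin{equation}
\sum_{k=1}^{r+1}p_k|Z_k\xi|^2\le|\xi|^2,\qquad
\|Z\|\le p_1^{-1/2}\le1+r\varepsilon^2,\qquad \|Z_k\|\le1/\varepsilon .
\label{Zk}
\end{equation}

We first show that $F|_S$ is similar to a small perturbation of $Z$ of low
rank. Let
\[
\varphi(z)=\prod_{j=1}^r(1-ze^{-\lambda_j\delta})=1-\sum_{k=1}^rc_kz^k .
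\]
Then $\sum|c_k|\le(1+\varepsilon^2)^r-1\le2r\varepsilon^2$. By the
Cayley--Hamilton theorem on $\mathbb C^n/S$, the range of $\varphi(F)$ lies in
$S$. The operator $J=\Pi\varphi(F)H=I-\sum c_kZ_k$ satisfies
$\|J-I\|\le\frac12$. Hence $Y=\varphi(F)HJ^{-1}$ maps $W$ into $S$ with
$\Pi Y=I$. The dimensions are equal, so $Y=(\Pi|_S)^{-1}$, and $F|_S$ is
similar to $Z'=\Pi FY$. Moreover,
\[
Z'-Z=\Pi F(I-H\Pi)Y=-\sum_{k=1}^rc_k(Z_{k+1}-ZZ_k)J^{-1}.
\]
The middle expression has rank at most $r$, and the last has norm at most
$12r\varepsilon$.

Next introduce the Hilbert norm
\[
|\xi|_N^2=\sum_{k=0}^r\Bigl(\sum_{j>k}p_j\Bigr)|Z^k\xi|^2 .
\]
It satisfies
$|\xi|^2\le|\xi|_N^2\le(1+r^2\varepsilon^2p_1^{-r})|\xi|^2
\le\frac{16}{15}|\xi|^2$, and $\|Z\|_N\le\|Z\|$. Therefore
$\|Z'\|_N\le1+13r\varepsilon$. Also
\[
|Z\xi|_N^2-|\xi|_N^2=\sum_{k=1}^{r+1}p_k|Z^k\xi|^2-|\xi|^2 .
\]
Consider the subspace where $Z'\xi=Z\xi$ and $(I-H\Pi)F^kH\xi=0$ for
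$1\le k\le r$. Its codimension is at most $r+r^2$. On it $Z^k\xi=Z_k\xi$ for
$k\le r+1$, so $|Z'\xi|_N\le|\xi|_N$ by \eqref{Zk}. Thus at most $r+r^2$
singular values of $Z'$ in this norm exceed one, and
\[
e^{h\delta}=|\det Z'|\le(1+13r\varepsilon)^{r+r^2}.
\]
This gives $h\bar\mu\le13r^2(r+1)^2\varepsilon\le52r^4\varepsilon$.
\end{proof}

We turn to the construction of controllers. The basic block has one input.
Its fastest mode is used as an exponential hold, through which the remaining
modes are driven.

\begin{lemma}\label{lem:design}
Let $(A,b)$ be a single-input unstable pair with $|\im\lambda_i|\le\omega$ for
all $i$. If $\omega\bar\mu\le10^{-3}$ and $h\bar\mu e^{a_1\bar\mu}\le10^{-3}$,
then $(A,b)$ is uniformly stabilizable on $\mathcal T(\bar\mu)$.
\end{lemma}

\begin{proof}
Choose a row $\ell$ with $\ell A=\lambda_1\ell$ and $\ell b=1$. For
$\alpha>0$, put $z=e^{\alpha t}x$ and $v=e^{\alpha t}(u+\lambda_1\ell x)$. Then
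\[
\dot z=Gz+bv,\qquad G=A-\lambda_1b\ell+\alpha I .
\]
Since $\ell\dot x=u+\lambda_1\ell x$, the input $u$ is constant across the gaps
exactly when
\begin{equation}
v(t)=e^{(\lambda_1+\alpha)(t-\fl t)}v(\fl t). \label{hold}
\end{equation}
It suffices to keep $z$ and $v$ bounded, uniformly in $\T$. The eigenvalues of
$G$ are $\alpha,\lambda_2+\alpha,\dots,\lambda_n+\alpha$. Choose $\alpha$ so
small that $g=h+n\alpha$ and $K=e^{(a_1+\alpha)\bar\mu}$ satisfy
$gK\bar\mu\le2\cdot10^{-3}$.

Take coordinates in which the controllability Gramian of $(-G,b)$ is $I$.
Then $G+G^*=bb^*$ and $|b|^2=2g$. In a Schur basis, $G$ is an imaginary
diagonal matrix plus the upper triangle of $bb^*$ with its diagonal halved. So
$\|G\|\le\omega+2g$. Set
\[
\gamma=2\omega+4g,\qquad b_k=(G/\gamma)^kb,\qquad
\Xi=I-\sum_{k\ge1}\gamma^{-2k}G^kG^{*k}.
\]
Then $\Xi\ge\frac23I$, $\sum_{k\ge0}|b_k|^2\le\frac83g$, and
\begin{equation}
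G\Xi+\Xi G^*=b_0b_0^*-\sum_{k\ge1}b_kb_k^*. \label{lyap}
\end{equation}
Let $P=\Xi^{-1}$, $\eta_k=b_k^*Pz$ and $\eta=(\eta_k)_{k\ge0}$, with the
$\ell^2$ norm. From \eqref{lyap},
\begin{align}
\frac{d}{dt}z^*Pz&=2|\eta_0|^2-|\eta|^2+2\re(\bar\eta_0v), \label{Vdot}\\
\dot\eta_k&=-\gamma\eta_{k+1}
+b_k^*P\Bigl(b_0(\eta_0+v)-\sum_{j\ge1}b_j\eta_j\Bigr).\notag
\end{align}
The second line gives $|\dot\eta|\le(2\omega+8g)|\eta|+4g|v|$.

At the points of $\T$ apply the dead zone law
\[
v=-8\max\{|\eta_0|-\tfrac14|\eta|,\,0\}\,\frac{\eta_0}{|\eta_0|},
\]
with $v=0$ if $\eta_0=0$, and extend it by \eqref{hold}. The law is globally
Lipschitz in $z$. Picard iteration therefore gives a unique absolutely
continuous solution, which depends causally on $\T$.

Fix $t$ and let $s=\fl t$. If $\eta(s)=0$, then $\eta(t)=0$. Otherwise
normalize so that $|\eta(s)|=1$. On $[s,t]$ we have $|v|\le6K$, so Gronwall's
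inequality gives
\[
|\eta(t)-\eta(s)|\le(2\omega+32gK)\bar\mu\,e^{(2\omega+8g)\bar\mu}<0.1 .
\]
If $v(s)\ne0$, then $|\eta_0(s)|>\frac14$. In that case the argument of
$\eta_0$ moves by at most $\arcsin0.4$, and that of $v$ by at most $10^{-3}$.
Hence in all cases $\re(\bar\eta_0v)\le-0.9|\eta_0||v|$ at time $t$.

If $|\eta_0(s)|\le\frac12$, then \eqref{Vdot} is at most $2(0.6)^2-(0.9)^2<0$.
If $|\eta_0(s)|>\frac12$, then $|v(t)|\ge4|\eta_0(s)|\ge3|\eta_0(t)|$, and
\eqref{Vdot} is again negative. So $z^*Pz$ is nonincreasing, which bounds $z$
and $v$.
\end{proof}

Blocks are joined by the next lemma, which holds for any complex pair.

\begin{lemma}\label{lem:cascade}
Let $V$ be $A$-invariant and let $D$ be a matrix with $\ran BD\subset V$. If
$(A|_V,BD)$ and $(A_V,B_V)$ are uniformly stabilizable on a class
$\mathcal C$, then so is $(A,B)$.
\end{lemma}

\begin{proof}
Write $x=(x_1,x_2)$ with $x_1\in V$, and let $U_1,U_2$ be linear rules for the
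two pairs. Apply $u=DU_1(t)x_1(0)+U_2(t)x_2(0)$ until
$s=\min(\T\cap[T,\infty))\le T+\bar\mu$. The map $x(0)\mapsto x(s)$ is block
upper triangular. For a large fixed $T$, its diagonal blocks have norm at most
$\frac14$ and its other block is bounded uniformly in $\T$. For small $\theta$
it therefore contracts the norm $\theta|x_1|+|x_2|$ by $\frac12$. Restart at
$s$, using the tail of $\T$, and repeat.
\end{proof}

Two more lemmas provide output feedback for the plant of (A1). The first is a
uniform version of the familiar Nyquist condition (cf.\ \cite{Wang}).

\begin{lemma}\label{lem:detect}
If $\omega\bar\mu<\pi$, then $(C,A)$ is uniformly detectable on
$\mathcal T(\bar\mu)$.
\end{lemma}

\begin{proof}
For a unit vector $\xi\in E_+$, some component $f$ of $Ce^{At}\xi$ is not
identically zero. Suppose that every closed interval in $[0,\infty)$ of length
greater than $\bar\mu$ contains a zero of $f$. Lemma~\ref{lem:dominant} of the
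Appendix then gives a nonzero trigonometric sum $\psi$, with frequencies in
$[-\omega,\omega]$, that has a zero in every closed interval of length
$\bar\mu$. Wirtinger's inequality between consecutive zeros gives
\[
\operatorname{mean}|\psi|^2\le(\bar\mu/\pi)^2\operatorname{mean}|\psi'|^2
\le(\omega\bar\mu/\pi)^2\operatorname{mean}|\psi|^2 ,
\]
which is impossible.

So $f$ has no zero on some $[t_1,t_2]$ with $t_2-t_1>\bar\mu$. For
$t\in[t_1+\bar\mu,t_2]$ we have $\fl t\in[t_1,t_2]$. This proves
\eqref{detect} in a neighborhood of $\xi$, uniformly in $\T$. Compactness of
the unit sphere completes the proof.
\end{proof}

\begin{lemma}\label{lem:output}
Let $(A,B,C)$ be uniformly stabilizable and uniformly detectable on a class
$\mathcal C$. Then there are a linear causal output feedback and $M,\alpha>0$
such that $|x(t)|+|u(t)|\le Me^{-\alpha t}|x_0|$, for every $\T\in\mathcal C$
and every plant in a neighborhood of $(A,B,C)$.
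\end{lemma}

\begin{proof}
Let $s=\min(\T\cap[T,\infty))$, and define $(O\xi)(t)=Ce^{At}\xi$ as an element
of $L^2([0,s],\Delta t)$. Apply \eqref{detect} on the tail starting at
$s'=\fl{T-T_0}$. We have $s-s'\le T_0+2\bar\mu$, and after time $s'$ the $E_-$
component of $e^{At}\xi$ is $o(1)|\xi|$ as $T\to\infty$. So we can fix $T$ and
$M_1$ such that, for all $\T\in\mathcal C$ and all $\xi$,
\begin{equation}
|e^{As}\xi|\le\tfrac18|\xi|+M_1\|O\xi\|,\qquad\|X(s)\|\le\tfrac14 .
\label{obs}
\end{equation}
Here $(U,X)$ is a real linear stabilizing rule.

The controller starts the window $[0,s]$ with an estimate $\hat x$, initially
zero, and applies $u=U(t)\hat x$. At time $s$ it restarts with
\[
\hat x^+=X(s)\hat x+e^{As}(O^*O+\varepsilon I)^{-1}O^*\bigl(y-CX(\cdot)\hat x\bigr).
\]
For the nominal plant, the error $d=x(0)-\hat x$ evolves by
\[
d^+=e^{As}d',\qquad d'=\varepsilon(O^*O+\varepsilon I)^{-1}d .
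\]
Since $|d'|\le|d|$ and $\|Od'\|\le\sqrt\varepsilon\,|d|$, inequality
\eqref{obs} gives $|d^+|\le\frac14|d|$ for a small fixed $\varepsilon$. Also
$x(s)=X(s)x(0)+(e^{As}-X(s))d$. As in Lemma~\ref{lem:cascade}, the window map
contracts a fixed norm by $\frac12$.

The length $s$, the matrix $U$ and the estimator gain are bounded uniformly in
$\T$. A small change of the plant, with the controller unchanged, therefore
changes the window map by a uniformly small amount. It remains a contraction.
\end{proof}

\section{System Stability}

The lemmas now combine into three theorems. The first determines the critical
graininess. Its proof splits the plant into single-input blocks in the manner
of Wonham \cite{Wonham}, a device used for networked control in \cite{Qiu}.
Here each input direction is chosen to miss the fastest poles.

\begin{theorem}[Pole--Rank Law]\label{thm:law}
For every stabilizable pair $(A,B)$ with $m$ inputs,
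\[
\mu_0:=\min\Bigl\{\frac1{1000\,\omega},\ \frac{\tau^*}{2000\,m^2}\Bigr\}
\ \le\ \mu^*\ \le\
\min\Bigl\{\frac{2\pi}{\omega},\ 20000\,m^4\tau^*\Bigr\}.
\]
Moreover, $(A,B)$ is uniformly stabilizable on $\mathcal T(\bar\mu)$ for every
finite $\bar\mu\le\mu_0$.
\end{theorem}

\begin{proof}
\emph{The frequency bound.} Suppose $\omega>0$. Take a row $\ell\ne0$ with
$\ell A=\lambda\ell$, $\re\lambda\ge0$ and $|\im\lambda|=\omega$. Across a gap
of length $t$, the scalar $\zeta=\ell x$ changes by
$(e^{\lambda t}-1)(\zeta+\ell Bu/\lambda)$. The factor $e^{\lambda t}-1$ is
negative for $t=\pi/\omega$ and nonnegative for $t=2\pi/\omega$. So $\zeta$
lies on the segment between its two possible successors, and one of the two
gaps does not decrease $|\zeta|$. Choosing such a gap at every step defeats any
causal rule. Hence $\mu^*\le2\pi/\omega$.

\emph{Necessity of \eqref{util}.} Let $(A,B)$ be stabilizable on
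$\mathcal T(\bar\mu)$, and use the notation of Section~4 for an unstable
quotient. Let $\varepsilon=e^{-a_r\bar\mu/(2r+2)}$. If
$r\varepsilon\le\frac14$, Lemma~\ref{lem:fast} applies. Otherwise
$a_r\bar\mu\le(2r+2)\log(4r)\le6r^2$, and Lemma~\ref{lem:slow} gives
$h\bar\mu\le5000r^3$. In both cases
\[
h\bar\mu\le20000\,r^4\varepsilon .
\]
For $\tau=\bar\mu/(20000m^4)$ this implies $h\tau\le e^{-a_r\tau}$. Therefore
\[
\sum_{i>r}(1-e^{-a_i\tau})\le h\tau\le\sum_{i\le r}e^{-a_i\tau},
\]
which is the inequality in \eqref{util}. The quotient was arbitrary, so
$\tau\le\tau^*$.

\emph{Sufficiency.} Let $0<\bar\mu\le\mu_0$ be finite, so that \eqref{util}
holds at $\tau=2000m^2\bar\mu$. We show by induction on the dimension that
every unstable quotient is uniformly stabilizable on $\mathcal T(\bar\mu)$.
Take one, of dimension $n$ and input rank $r$.

If $n>r$, then \eqref{util} gives $(r+1)(1-e^{-a_{r+1}\tau})\le r$, so
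$a_{r+1}\tau\le\log(r+1)\le r$. Using $t\le(1+t)(1-e^{-t})$ and then
\eqref{util} again,
\[
h\tau\le(r+1)\sum_{i>r}(1-e^{-a_i\tau})\le(r+1)\,r\,e^{-a_r\tau}.
\]
Hence $h\bar\mu e^{a_r\bar\mu}\le10^{-3}$. This also holds if $n=r$, when
$h=0$.

An invariant subspace with eigenvalues $\lambda_r,\dots,\lambda_n$ has
dimension $n-r+1$, so it contains a nonzero vector $b$ in the range of the
input matrix. Let $V'$ be the invariant subspace generated by $b$. Its largest
real part is at most $a_r$, and its other real parts sum to at most $h$. So
Lemma~\ref{lem:design} applies to the single-input pair on $V'$. The quotient
by $V'$ is zero or is a smaller unstable quotient of the plant, and
Lemma~\ref{lem:cascade} completes the induction.

Finally, apply Lemma~\ref{lem:cascade} to the whole plant with $V=E_-$ and
$D=0$. If $E_-$ is the whole space, simply take $u=0$.
\end{proof}

The input rank drops at each step of the induction, so the construction tests
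\eqref{util} on at most $m$ quotients.

We next remove all knowledge of the plant. The search through candidate
controllers follows M{\aa}rtensson \cite{Martensson} and Fu and Barmish
\cite{FuBarmish}. It is driven by a weighted form of the high-gain update law
$k^\Delta=|y|^2$.

\begin{theorem}[Adaptive Stabilization]\label{thm:adaptive}
Fix $m$, $q$ and countably many classes $\mathcal C_j$. There is one causal
output feedback with the following property. Suppose that a plant satisfying
\textup{(A1)} is uniformly stabilizable and uniformly detectable on some
$\mathcal C_j$, and that $\T\in\mathcal C_j$. Then for every $x_0$ the
adaptation stops in finite time, $\int_0^\infty(|y|^2+|u|^2)\,\Delta t<\infty$,
and $x(t)\to0$ exponentially as $t\to\infty$ in $\mathbb R$.

In particular, one controller does this for every plant satisfying
\textup{(A1)}, on every time scale with $\sup\mu<\mu_0(A,B)$.
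\end{theorem}

\begin{proof}
For each $j$ and each order, the neighborhoods from Lemma~\ref{lem:output}
cover the plants concerned, and this cover has a countable subcover. List all
the corresponding controllers as $\mathcal K_1,\mathcal K_2,\dots$, so that
each occurs infinitely often. A candidate applies $u=0$ whenever the time
scale it has seen is inconsistent with its own class.

Stage $k$ begins at $s_k\in\T$, with $s_1=0$. It runs $\mathcal K_k$ afresh,
together with the monitor
\[
\rho^\Delta=e^{(t-s_k)/k}\bigl(|y|^2+|u|^2\bigr),\qquad\rho(s_k)=0 .
\]
The stage ends at the first $t\in\T$ with $t\ge s_k+1$ and
$\rho(t)\ge\beta_k^2$, where
\[
\beta_k=ke^{ks_k}\Bigl(1+\int_0^{s_k}|u|\,dt\Bigr).
\]

Suppose there are infinitely many stages. Since
$|x(s_k)|\le e^{\|A\|s_k}(|x_0|+\|B\|\int_0^{s_k}|u|\,dt)$, we have
$|x(s_k)|/\beta_k\to0$. Fix a candidate for $\mathcal C_j$ whose neighborhood
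contains the plant, and let $\alpha$ be its decay rate. When it runs at a
stage with $1/k\le\alpha$, we have $\rho\le M'|x(s_k)|^2$ throughout, with $M'$
independent of $k$. For large $k$ that stage never ends, a contradiction.

So there is a last stage $k$, and
$\int_0^\infty e^{t/k}(|y|^2+|u|^2)\,\Delta t<\infty$. The component $x_-$ of
the state in $E_-$ then decays exponentially. For $s\in\T$, inequality
\eqref{detect} bounds the component $x_+(s)$ by a constant times
\[
\Bigl(\int_s^{s+T_0}(|y|^2+|u|^2)\,\Delta t\Bigr)^{1/2}
+\sup_{[s,s+T_0]}|x_-| .
\]
Thus $x$ decays exponentially on $\T$. The gaps are bounded, so variation of
constants extends the decay to all real $t$.

For the last assertion, take the classes $\mathcal T(\bar\mu)$ with $\bar\mu$
rational, and use Theorem~\ref{thm:law} and Lemma~\ref{lem:detect}.
\end{proof}

The last theorem concerns more orderly timing. A \emph{schedule family}
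$\Sigma$ is a nonempty closed shift-invariant set of sequences with entries in
a finite set of positive gap lengths. Each sequence defines a time scale
$0=t_0<t_1<\cdots$, and these time scales form a class $\mathcal T(\Sigma)$.
Let $N_k$ be the number of words of length $k$ occurring in $\Sigma$. The
family has \emph{zero entropy} if $k^{-1}\log N_k\to0$.

We need the following finiteness theorem \cite[Theorem 1.1]{ESS}. \emph{Let
$\Gamma$ be a finitely generated subgroup of $(\mathbb C\setminus\{0\})^d$, and
let $c_1,\dots,c_d$ be nonzero complex numbers. Then $\sum c_jz_j=1$ has only
finitely many solutions $z\in\Gamma$ in which no nonempty subsum vanishes.}
Results of this kind were applied to zeros of trigonometric sums in \cite{KS},
and Skolem's theorem was applied to data losses in \cite{Jungers}.

\begin{theorem}[Universal Schedules]\label{thm:schedule}
Fix $m$, $q$ and a schedule family $\Sigma$ of zero entropy. The following are
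equivalent.
\begin{enumerate}
\item[\textup{(i)}] One causal output feedback makes $x(t)\to0$ exponentially
for every plant satisfying \textup{(A1)}, every $x_0$ and every
$\T\in\mathcal T(\Sigma)$.
\item[\textup{(ii)}] For each such plant and each $\T\in\mathcal T(\Sigma)$,
some output feedback designed with knowledge of both makes $x(t)\to0$ for every
$x_0$.
\item[\textup{(iii)}] No $\T\in\mathcal T(\Sigma)$ is contained in a finite
union of arithmetic progressions.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Suppose (iii) fails, say
$\T\subset\bigcup_j(s_j+d_j\mathbb Z)$. Then
$f(t)=\prod_j\sin(\pi(t-s_j)/d_j)$ vanishes on $\T$. It is annihilated by
$\chi(d/dt)$ for a real monic polynomial $\chi$ of some degree $n$, with all
roots on the imaginary axis. Hence $f=Ce^{At}x_0$ for a minimal realization of
$(s+1)^{n-1}/\chi(s)$, which we pad with zero inputs and outputs. The initial
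states $0$ and $x_0$ produce the same measurements and the same input. The two
trajectories differ by $e^{At}x_0\not\to0$, so (ii) fails.

Now assume (iii). We claim that no nonzero exponential polynomial vanishes on
a member $\{t_i\}$ of $\mathcal T(\Sigma)$. Otherwise, apply
Lemma~\ref{lem:dominant} to the shifts by $t_i$, along a subsequence on which
the shifted schedules also converge. We obtain a sum
$\psi=\sum c_je^{i\omega_jt}$, with distinct $\omega_j$ and nonzero $c_j$, that
vanishes on some $\T'\in\mathcal T(\Sigma)$. At each $t\in\T'$ choose a minimal
nonempty vanishing subsum, with index set $I$, and choose $l\in I$. Then
$|I|\ge2$ and
\[
\sum_{j\in I\setminus\{l\}}(-c_j/c_l)\,e^{i(\omega_j-\omega_l)t}=1 ,
\]
with no vanishing subsum. The time $t$ lies in the additive group generated by
the gap lengths. So for each $(I,l)$ the finiteness theorem leaves only
finitely many values for $e^{i(\omega_j-\omega_l)t}$. Each value confines $t$
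to an arithmetic progression, which contradicts (iii).

Consequently, for each finite-dimensional space of exponential polynomials
there is an $L$ such that no nonzero element vanishes at $t_0,\dots,t_{L-1}$,
for any member of $\mathcal T(\Sigma)$. Indeed, otherwise a limit of
normalized functions and of schedules would contradict the claim. There are
finitely many words of length $L$, so the functions $Ce^{At}\xi$ with
$\xi\in E_+$ satisfy \eqref{detect}.

Next let $(A_+,B_+)$ be the quotient by $E_-$, and apply the same statement to
the functions $\int_0^t\ell e^{-A_+s}B_+\,ds$, which are nonzero for
$\ell\ne0$. For some $L$, the matrices
$\int_{t_i}^{t_{i+1}}e^{-A_+s}B_+\,ds$ with $i<L$ then jointly have full row
rank. So for each word of length $L$ there are $L$ input values, linear in the
quotient state, that steer this state to zero if the next $L$ gaps form that
word.

The word is guessed by the halving algorithm \cite{Littlestone}. Choose $k$
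with $N_{kL}<2^k$, and divide the first $kL$ gaps into $k$ blocks. At the start
of each block, consider the words of length $kL$ that agree with the past.
Guess the next block that is most common among them, and apply its inputs. A
wrong guess leaves at most half of these words, so some guess is right. From
then on the quotient state is zero and we apply $u=0$. Only finitely many
words are involved, so $(A_+,B_+)$ is uniformly stabilizable on
$\mathcal T(\Sigma)$. By Lemma~\ref{lem:cascade}, so is $(A,B)$.
Theorem~\ref{thm:adaptive} now gives (i).
\end{proof}

\section{Discussion}

The ranks in \eqref{util} are essential. Take
\[
A=\begin{bmatrix}2&0&0\\0&1&0\\0&0&\varepsilon\end{bmatrix},\qquad
B_1=\begin{bmatrix}1&0\\1&0\\0&1\end{bmatrix},\qquad
B_2=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix},
\]
with $\varepsilon>0$ small. With $B_1$ the two fast modes share one channel.
Then $\tau^*$ solves $e^{-\tau}+e^{-2\tau}=1$, so it is about $0.48$. With
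$B_2$ only the full system gives a constraint, namely
$1-e^{-\varepsilon\tau}\le e^{-\tau}+e^{-2\tau}$, and
$\tau^*\sim\log(1/\varepsilon)$. The two plants have the same poles and the
same number of inputs, but the ratio of their critical graininesses is
unbounded as $\varepsilon\to0$.

Theorem~\ref{thm:law} also decides exactly which loops tolerate every finite
bound on the blocking time. Letting $\tau\to\infty$ in \eqref{util}, we find
that $\mu^*=\infty$ if and only if $\omega=0$ and $B$ has full row rank on the
quotient carrying all the eigenvalues with $\re\lambda>0$.

At the other extreme, consider a minimal realization of
$(s+1)^{n-1}/(s-1)^n$ with $n\ge2$. It is minimum phase with $CB=1$, so it
belongs to the class studied in \cite{GDD}. A stabilizing constant gain must
exceed $n$, and the high-gain condition $\mu kCB<2$ then requires $\mu<2/n$.
Here $\tau^*=\log(n/(n-1))$, so no controller tolerates unpredictable gaps of
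more than a constant times $1/n$. Yet every known uniform period allows
stabilization, because the poles are real. For this plant the restriction
comes entirely from not knowing the next gap.

We turn to oscillations hidden between samples. One remedy proposed in
\cite{GDD} repeats a list of gaps with irrational ratios, the length of the
list depending on the order of the plant. The proof of
Theorem~\ref{thm:schedule} shows that no repeated list serves for all orders,
even among minimum phase plants with $CB>0$.

Two gap lengths are nevertheless enough. Let $\theta>0$ be irrational, and
arrange the gaps $1$ and $1+\theta$ according to a Sturmian family, such as the
one generated by the Fibonacci word. Then $N_k=k+1$, and $t_i=i+\theta n_i$
with integers $n_i$ for which $n_i/i$ tends to an irrational limit. If
infinitely many $t_i$ lay in one progression, the corresponding points
$(i,n_i)$ would lie on a line of rational slope, which is impossible. So (iii)
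holds, and it still holds after both gaps are multiplied by any constant.
Universal adaptive stabilization therefore needs neither fast sampling nor
adaptation of the sampling rate.

These results have limitations. The constants in Theorem~\ref{thm:law} are
crude, and the best dependence on $m$ is not determined. The theorem concerns
the worst time scale, and it does not cover almost sure stability under random
gaps or advance notice of gaps. The adaptive controller is an existence
result. It has memory, its candidates come from a covering argument, and we
give no bound on its transients or its response to noise. Finally, we do not
characterize the universal schedule families of positive entropy.

\section{Conclusions}

On unpredictable time scales, the graininess that a noise-free linear plant
can tolerate is fixed by its highest unstable frequency and by the pole--rank
inequalities \eqref{util}, up to a factor polynomial in the number of inputs.
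Output feedback and ignorance of the plant cost nothing beyond that factor.
On zero-entropy schedule families with finitely many gap lengths, the only
obstacle to universal adaptive control is a schedule contained in finitely
many arithmetic progressions.

\section{Appendix}

We record two elementary facts used above. The first is independent of the
dimension, which is what keeps the order of the plant out of
Lemma~\ref{lem:slow}.

\begin{lemma}\label{lem:growth}
Let the eigenvalues of a complex matrix $A$ have real parts at most $a$, and
put $\Lambda=\tr|A+A^*|$. Then
$\|e^{As}\|\le\exp(as+\sqrt{8\Lambda s})$ for $s\ge0$.
\end{lemma}

\begin{proof}
In an orthonormal Schur basis write $A=D+N$, with $D$ diagonal and $N$ strictly
upper triangular. Let $R=A+A^*$, and let $w_i^2$ be the diagonal entries of
$|R|=(R^2)^{1/2}$, with $w_i\ge0$. For $i<j$ we have
$|N_{ij}|=|R_{ij}|\le w_iw_j$, and $\sum w_i^2=\Lambda$.

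Expand $e^{As}$ by repeated variation of constants around $e^{Ds}$. The
$(i,j)$ entry of the term with $k\ge1$ factors $N$ has modulus at most
\[
e^{as}\frac{s^k}{k!}\,w_iw_j\sum_{l_1<\dots<l_{k-1}}w_{l_1}^2\cdots w_{l_{k-1}}^2
\le e^{as}\frac{s^k\Lambda^{k-1}}{k!\,(k-1)!}\,w_iw_j .
\]
The matrix $(w_iw_j)$ has norm $\Lambda$, and $k\le2^k$. Hence
\[
\|e^{As}\|\le e^{as}\sum_{k\ge0}\frac{(2\Lambda s)^k}{(k!)^2}
\le e^{as+2\sqrt{2\Lambda s}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dominant}
Let $f\ne0$ be an exponential polynomial, that is, a finite linear combination
of functions $t^de^{\lambda t}$, and let $s_k\to\infty$. Along a subsequence,
positive multiples of $f(t+s_k)$ converge locally uniformly to
$e^{at}\psi(t)$. Here $a$ is real, and $\psi=\sum c_je^{i\omega_jt}$ is a
nonzero finite sum whose frequencies are imaginary parts of exponents of $f$.
\end{lemma}

\begin{proof}
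Let $a$ be the largest real part of an exponent of $f$, and let $d$ be the
largest power of $t$ occurring with that real part. Then
$f(t)=t^de^{at}(\sum c_j'e^{i\omega_jt}+o(1))$ as $t\to\infty$, with
$c_j'\ne0$. Divide $f(t+s_k)$ by $s_k^de^{as_k}$, and pass to a subsequence on
which every $e^{i\omega_js_k}$ converges.
\end{proof}

\end{document}
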